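# Optimal Data-Dependent Regret for Constrained MABs with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what constraints cost in small-loss regret bounds when playing an action also reveals the outcomes of its neighbors in a graph. Losses are adversarial, while the $m$ constraints are stochastic, unknown, and must hold at every round. For every fixed undirected graph with independence number $\alpha$, we give an efficient algorithm that, with high probability, is always safe and has regret $\widetilde{\mathcal O}(\sqrt{\alpha L^*}+\sqrt{\alpha Q}/\rho+\alpha)$. Here $L^*$ is the loss of the best feasible strategy, $\rho$ is the margin of a given safe strategy, and $Q$ is the sum of the squared loss differences between the two. Neither leading term can be improved, and $m$ appears only in logarithms. The main tool is a new regularization scheme that acts as a log-barrier of size $\alpha$ on any convex set of strategies.

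We then show that the answer changes when the graph varies over time, as it does in contextual bandits. Even with known constraints, the optimal small-loss rate becomes $\widetilde\Theta(\sqrt{(m+1)\alpha L^*})$, although the worst-case rate does not depend on $m$. For $m=0$, our upper bound settles a question of Lykouris, Sridharan and Tardos on high-probability bounds for time-varying graphs.

## 1 Introduction

A *small-loss* regret bound replaces the horizon $T$ by the loss $L^*$ of the benchmark. Genalti et al. (2025) proved the first such bounds for multi-armed bandits (MABs) with unknown constraints. With $K$ actions and constraints enforced at every round, their regret is
$$\widetilde{\mathcal O}\Big(\tfrac{K}{\rho}\sqrt{Q}+\tfrac1\rho\sqrt{KL^*}\Big).$$
Their algorithm uses the log-barrier, which charges for each action separately, however much the actions reveal about each other.

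Feedback graphs are the standard model for such side information. They include full information, bandit feedback and, when the graph may change, contextual bandits. Worst-case regret is governed by the independence number $\alpha$, which can be constant even if $K$ is huge.

Small-loss bounds have been much harder to obtain. Lykouris et al. (2018) asked for $\sqrt{L^*}$ bounds that scale with $\alpha$, and for ones that allow changing graphs. Only recently, Zhang et al. (2026) obtained $\widetilde{\mathcal O}(\sqrt{\alpha L^*}+\alpha)$, in expectation, for a fixed graph and without constraints. Constraints add a further obstacle. A common route to small-loss bounds is to take probability away from poorly observed actions, and doing so can make a feasible strategy infeasible. This leads to our question:

> *Do optimal small-loss bounds survive constraints when the feedback has structure?*

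We show that they do if the graph is fixed, and that they lose a factor $\sqrt{m+1}$ if it is not.

Appendix A discusses related works and the origin of the tools we use.

### 1.1 Original Contributions

**Warm-Up: Soft Constraints.** We introduce *Constrained Optimization with Neighborhood Entropy* (CONE). It follows the regularized leader with one learning rate per action. Whenever an action is too poorly observed for its learning rate, CONE slows down its *whole neighborhood*. It attains regret $\widetilde{\mathcal O}(\sqrt{\alpha L^*}+\alpha)$ and positive violation $\widetilde{\mathcal O}(\sqrt{\alpha T})$, with high probability against adaptive adversaries. It needs to know neither $L^*$ nor $\alpha$.

**Hard Constraints.** Our main result (Theorem 3) concerns the safe variant SONE. With high probability, it satisfies all constraints at all rounds and has regret
$$\widetilde{\mathcal O}\Big(\tfrac1\rho\sqrt{\alpha Q}+\sqrt{\alpha L^*}+\alpha\Big).$$
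Both leading terms are necessary on every graph with $\alpha\ge2$. On the graph without edges, the bound improves both terms of Genalti et al. (2025) and confirms their conjecture that $1/\rho$ need not multiply $\sqrt{L^*}$.

**Time-Varying Graphs.** For changing, possibly directed graphs and $m$ known constraints, we prove a high-probability bound of $\widetilde{\mathcal O}(\sqrt{(m+1)\alpha L^*}+(m+1)\alpha)$ and a matching lower bound. Thus $T$ cannot always be replaced by $L^*$ under constraints. The case $m=0$ gives, to our knowledge, the first high-probability $\sqrt{L^*}$ bound for time-varying graphs and for adversarial contextual bandits with a general finite policy class.

## 2 Constrained MABs with Feedback Graphs

There are $K\ge2$ actions and $T\ge2$ rounds. A known undirected graph $G$ on $[K]$ has independence number $\alpha$. Let $N(a)$ consist of $a$ and its neighbors. For $v\in\mathbb R^K$, write
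$$\bar v(a):=\sum_{b\in N(a)}v(b).$$

At round $t$, the learner picks a strategy $x_t$ in the simplex $\Delta_K$, and an adversary who knows the past picks $\ell_t\in[0,1]^K$. The learner draws $a_t\sim x_t$. For every $b\in N(a_t)$, it observes the loss $\ell_t(b)$ and the costs $g_{t,i}(b)\in[0,1]$, $i\in[m]$. Action $b$ is therefore observed with probability $\bar x_t(b)$. The costs of round $t$ are drawn from a fixed distribution with unknown means $g_i$, independently of the past, of $\ell_t$ and of $a_t$.

Given thresholds $c_i$, the feasible set is
$$\mathcal X:=\{x\in\Delta_K: g_i^\top x\le c_i\ \ \forall i\in[m]\},$$
which we assume non-empty. Let $x^*$ minimize $\sum_t\ell_t^\top x$ over $\mathcal X$. The losses of the learner and of the benchmark, and the regret, are
$$L_t:=\sum_{s\le t}\ell_s^\top x_s,\qquad L^*:=\sum_{t\le T}\ell_t^\top x^*,\qquad R_T:=L_T-L^*.$$
If $G$ has no edges, then $\alpha=K$ and this is the model of Genalti et al. (2025).

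**Soft Constraints.** Besides the regret, the learner has to control the positive violation $V_T:=\max_i\sum_t[g_i^\top x_t-c_i]^+$.

**Hard Constraints.** With high probability, $x_t\in\mathcal X$ must hold for all $t$. In this setting only, we make the usual assumption.

**Assumption 1 (Known strictly feasible strategy).** The learner is given $x^\diamond\in\Delta_K$ and $\rho>0$ such that $g_i^\top x^\diamond\le c_i-\rho$ for all $i\in[m]$.

We then set $Q:=\sum_t\big(\ell_t^\top(x^\diamond-x^*)\big)^2$.

Throughout, $\delta\in(0,1)$ is a confidence parameter and
$$\Lambda:=2\ln\frac{20(m+1)KT}{\delta}\ge7,\qquad \tau:=\frac1{KT},\qquad h:=\frac1{12\Lambda}.$$

## 3 Being Safe While Learning With Neighborhood Learning Rates

Our algorithms have two components: a sequence of decision spaces and a regularizer. One combinatorial inequality controls both.

### 3.1 A Graph Inequality for Sequences

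In a directed graph with all self-loops, $\bar y(a)$ denotes the weight of the in-neighbors of $a$, including $a$. Independence ignores directions.

**Lemma 1.** Consider a graph with independence number at most $\alpha$, nonnegative weights $y$ of total mass $|y|$, and $\sigma>0$.

(a) If the graph is undirected, $\sum_{a:y(a)>0}y(a)/\bar y(a)\le\alpha$.

(b) If it is directed, $\sum_a \frac{y(a)}{\sigma+\bar y(a)}\le2\alpha\ln\big(1+\frac{|y|}{2\alpha\sigma}\big)$.

(c) If it is undirected, and $a_1,\dots,a_n$ is any sequence of vertices with weights $y_1,\dots,y_n$, then
$$\sum_{k=1}^n\frac{y_k}{\sigma+\sum_{j\le k:\,a_j\in N(a_k)}y_j}\le2\alpha\ln\Big(1+\frac{|y|}{2\alpha\sigma}\Big).$$

Parts (a) and (b) are versions of known inequalities (Mannor and Shamir, 2011; Kocák et al., 2014; Alon et al., 2017). Part (c) follows from (b), and it is the step that needs the graph to be fixed.

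### 3.2 Cost Estimation and Optimistic Decision Spaces

Let $n_t(a)$ count the observations of $a$ before round $t$. Let $\widehat g_{t,i}(a)$ be the average observed cost and $\beta_t(a):=\min\{1,\sqrt{\Lambda/n_t(a)}\}$. When $n_t(a)=0$, these are $0$ and $1$, respectively. Starting from $\mathcal S_0:=\Delta_K$, define
$$\mathcal S_t:=\{x\in\mathcal S_{t-1}:(\widehat g_{t,i}-\beta_t)^\top x\le c_i\ \ \forall i\in[m]\}.$$
If this set is empty, we keep $\mathcal S_t:=\mathcal S_{t-1}$.

**Lemma 2.** For any learner, with probability at least $1-\delta/2$:

(a) $\mathcal X\subseteq\mathcal S_T$, and $g_i^\top p\le(\widehat g_{t,i}+\beta_t)^\top p\le c_i+2\beta_t^\top p$ for all $t$, $i$ and $p\in\mathcal S_t$;

(b) $\sum_t(\beta_t^\top x_t)^2\le6\alpha\Lambda^2$.

### 3.3 The Neighborhood Entropy

Let $\phi(y):=y\ln y-2\Lambda y$. For cumulative loss estimates $F\in\mathbb R^K$ and inverse learning rates $w\in[1,\infty)^K$, define
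$$J_{F,w}(p):=F^\top p+\sum_b w(b)\,\phi(p(b)).$$
A *raise at $a$* adds $h$ to $w(b)$ for every $b\in N(a)$. The next lemma describes how the minimum of $J$ reacts to a raise and to a new loss.

**Lemma 3.** Let $\mathcal S\subseteq\Delta_K$ be non-empty, compact and convex, and let $p$ minimize $J_{F,w}$ over $\mathcal S$.

(a) A raise at $a$ decreases the minimum by at most $\bar p(a)+\tau$.

(b) Adding $f\ge0$ to $F$ increases the minimum by at least $\sum_b w(b)p(b)\big(1-e^{-f(b)/w(b)}\big)$.

The idea is as follows. If $w(a)\bar p(a)\gtrsim M$ for all $a$, then the variance term of a round is about $\ell^\top p/M$, which is what a small-loss bound requires. When the condition fails at $a$, we raise at $a$. This costs less than $M/w(a)$, because a poorly observed action has a neighborhood of small probability. Since the entire neighborhood is raised, $w(a)$ records all earlier raises at neighbors of $a$. Lemma 1(c) then bounds the total cost by $\widetilde{\mathcal O}(\alpha M)$. The minimizer $p$ is never edited, so it stays in $\mathcal S$.

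## 4 Warm-Up: Small-Loss Guarantees with Soft Constraints

### 4.1 The CONE Algorithm

Algorithm 1 contains a factor $\gamma_t$ that will be needed for hard constraints. CONE sets it to zero.

> **Algorithm 1: CONE**
>
> Initialize $F\leftarrow\mathbf 0$, $w\leftarrow\mathbf 1$, $D\leftarrow1$, $\widehat L_0\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Compute $\mathcal S_t$.
> 2. Set $p\leftarrow\arg\min_{\mathcal S_t}J_{F,w}$ and $M\leftarrow\sqrt{(\Lambda+\widehat L_{t-1})/D}$.
> 3. If some $a$ has $w(a)(\bar p(a)+\tau)<M$, then set $D\leftarrow D+1/w(a)$, raise at $a$, and return to Step 2. Otherwise, call the current values $p_t,w_t,M_t$.
> 4. Set $\gamma_t\leftarrow0$ and $x_t\leftarrow p_t$.
> 5. Play $a_t\sim x_t$ and set $\widehat L_t\leftarrow\widehat L_{t-1}+\ell_t(a_t)$.
> 6. Set $y_t(b)\leftarrow(1-\gamma_t)\ell_t(b)/\bar x_t(b)$ for $b\in N(a_t)$, and $y_t(b)\leftarrow0$ otherwise.
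> 7. Set $\widehat f_t(b)\leftarrow w_t(b)\ln\big(1+y_t(b)/w_t(b)\big)$ for all $b$, and $F\leftarrow F+\widehat f_t$.

The counter $D$ measures how much of the graph's complexity has been encountered so far. It takes the place of $\alpha$ in the tuning.

### 4.2 Theoretical Guarantees of CONE

Call a replacement of Step 4 *admissible* if it uses past information to choose $\gamma_t\in[0,1)$ and a strategy $x_t\ge(1-\gamma_t)p_t$, coordinatewise. The next two lemmas hold for every admissible Step 4.

**Lemma 4.** The whole run contains at most $12\Lambda K^2T\sqrt{\Lambda+T}$ raises. At all times, $D\le49\alpha\Lambda^2$ and $w(b)\le e^{2\Lambda}$ for all $b$.

In particular, the algorithm solves polynomially many convex programs, each of polynomial size.

**Lemma 5.** With probability at least $1-\delta/2$, every $u\in\mathcal S_T$ satisfies
$$\sum_t(1-\gamma_t)\,\ell_t^\top(p_t-u)\le55\Lambda\sqrt{\alpha L_T}+13\alpha\Lambda^2.$$

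The proof follows the minimum of $J$ along the run. The linear part of $\phi$ produces a negative term $-2\Lambda w_T^\top u$, which cancels the deviation of the comparator's loss estimates. Combining Lemmas 2 and 5 gives our first result, proved in Appendix B.

**Theorem 1.** With probability at least $1-\delta$, CONE satisfies
$$R_T\le110\Lambda\sqrt{\alpha L^*}+3100\,\alpha\Lambda^2\qquad\text{and}\qquad V_T\le5\Lambda\sqrt{\alpha T}.$$

**Remark 1 (Tightness).** For any fixed graph with $\alpha\ge2$ and no constraints, Mannor and Shamir (2011, Theorem 4) force expected regret $0.06\sqrt{\alpha L}$ within $L\ge374\alpha^3$ rounds. Appending zero losses keeps $L^*\le L$. Hence the term $\sqrt{\alpha L^*}$ is optimal up to logarithms.

## 5 Data-Dependent Guarantees with Hard Constraints

### 5.1 The SONE Algorithm

*Safe Optimization with Neighborhood Entropy* mixes $p_t$ with $x^\diamond$, just enough to offset a pessimistic estimate of the violation.

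> **Algorithm 2: SONE**
>
> Run Algorithm 1 with Step 4 replaced by
> $$v_t\leftarrow\max_{i}\big[(\widehat g_{t,i}+\beta_t)^\top p_t-c_i\big]^+,\qquad\gamma_t\leftarrow\frac{v_t}{\rho+v_t},\qquad x_t\leftarrow(1-\gamma_t)p_t+\gamma_tx^\diamond.$$

This step is admissible. Step 6 estimates the scaled loss $(1-\gamma_t)\ell_t$. The scaling compensates for the observations lost through mixing, which is why $\rho$ is absent from Lemma 5.

### 5.2 Theoretical Guarantees of SONE

**Theorem 2.** On the event of Lemma 2, SONE plays $x_t\in\mathcal X$ at every round.

The same event controls the regret caused by the safe strategy.

**Lemma 6.** On the event of Lemma 2, $\sum_t\gamma_t\,\ell_t^\top(x^\diamond-x^*)\le5\Lambda\sqrt{\alpha Q}/\rho$.

The regret is the sum of the quantities in Lemmas 5 and 6, which leads to our main result. The proofs are in Appendix C.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, SONE satisfies every constraint at every round and
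$$R_T\le\underbrace{\frac{10\Lambda}{\rho}\sqrt{\alpha Q}}_{\text{safety}}+\underbrace{110\Lambda\sqrt{\alpha L^*}+3100\,\alpha\Lambda^2}_{\text{learning}}.$$

The learning term is the same as in Theorem 1, so safety has a purely additive cost. The algorithm knows none of $\alpha$, $L^*$ and $Q$, and no lower bound on $\rho$ is required.

### 5.3 A Lower Bound for Every Graph

Remark 1 covers the learning term. The safety term is also necessary, even if the benchmark has no loss at all.

**Theorem 4.** Let $G$ have independence number $\alpha\ge2$. Let $\rho\in(0,1/2]$, $\Delta\in(0,1]$ and $T\ge\alpha^3/\rho^2$. Consider an algorithm that, on every instance satisfying Assumption 1, is safe at all rounds with probability at least $3/4$. Then some instance with $m=1$, $L^*=0$ and $Q=\Delta^2T$ gives
$$\mathbb E[R_T]\ge\frac{\sqrt{\alpha Q}}{60\rho}.$$

## 6 The Price of Constraints with Time-Varying Graphs

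We now let the adversary reveal a new graph $G_t$ before each round. It may be directed, contains all self-loops, and has independence number at most a known $\alpha$. Playing an action reveals the losses of its out-neighbors. Contextual bandits with $\alpha$ actions and $K$ policies are a special case: the nodes are the policies, and two are adjacent when they agree on the current context.

To separate the effect of the constraints from that of estimating them, we assume that $\mathcal X$ is *known* and require $x_t\in\mathcal X$ always. On a fixed undirected graph, Lemma 5 with $\mathcal S_t=\mathcal X$ gives regret $\widetilde{\mathcal O}(\sqrt{\alpha L^*}+\alpha)$ for every $m$.

### 6.1 The Damped Weights Algorithm

Let $\Pi$ be the vertex set of $\mathcal X$, so that $|\Pi|\le\binom{K+m}{m+1}$. Put
$$\Gamma:=\ln\frac{2|\Pi|T}{\delta}\le(m+1)\ln(K+m)+\ln\frac{2T}\delta.$$
Let $d:=\alpha$ if all graphs are known to be undirected, and $d:=2\alpha\ln(1+T)$ otherwise. For $\nu\in\mathbb R_+^\Pi$, with bars referring to $G_t$, define
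$$x^\nu:=\sum_\pi\nu(\pi)\,\pi,\qquad C(\pi,\nu):=\sum_a\frac{\pi(a)}{\bar x^\nu(a)+1/T}.$$
The algorithm damps each vertex according to $C$, which measures how poorly it is observed.

> **Algorithm 3: Damped Weights**
>
> In epoch $j=0,1,\dots$, set $\eta\leftarrow2^{-j}/d$ and reset all weights $\omega(\pi)$ to $1$. At each round:
>
> 1. Let $q$ be the distribution proportional to $\omega$. Set $\nu_0\leftarrow(1+\eta d)q$ and iterate $\nu_{k+1}(\pi)\leftarrow\nu_0(\pi)/(1+\eta C(\pi,\nu_k))$.
> 2. At the first $k$ with $|\nu_k|-|\nu_{k+1}|\le1/T$, set $\nu\leftarrow\nu_k$ and play $x_t\leftarrow x^\nu/|\nu|$.
> 3. For every $\pi$, set
> $$y(\pi)\leftarrow\sum_{a\text{ observed}}\frac{\pi(a)\ell_t(a)}{\bar x^\nu(a)+1/T},\qquad\omega(\pi)\leftarrow\omega(\pi)\Big(1-\frac{\eta y(\pi)}{1+\eta C(\pi,\nu)}\Big).$$
> 4. End the epoch if $Z:=-\ln\big(\frac1{|\Pi|}\sum_\pi\omega(\pi)\big)$ exceeds $2^{j+2}\Gamma$.

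**Theorem 5.** Algorithm 3 always plays in $\mathcal X$ and runs in time polynomial in $|\Pi|$, $K$ and $T$. With probability at least $1-\delta$,
$$R_T\le32\sqrt{d\,\Gamma L^*}+22\,d\,\Gamma.$$

For contextual bandits without constraints, $d$ is the number of actions and $\Gamma=\ln(2KT/\delta)$.

### 6.2 A Matching Lower Bound

**Theorem 6.** Let $m\ge1$, $\alpha\ge3$, $L\ge m\alpha$ and $T\ge2mL$ be integers, and let $K=m(\alpha-1)+1$. There are $m$ known, strictly feasible constraints and a sequence of undirected graphs of independence number $\alpha$ with the following property. For every algorithm that plays in $\mathcal X$, some loss sequence with $L^*\le L$ gives
$$\mathbb E[R_T]\ge\tfrac1{24}\sqrt{m(\alpha-1)L}.$$

Both theorems are proved in Appendix D.

**Remark 2 (The worst case does not depend on $m$).** Consider undirected graphs and an oblivious adversary. By the standard analysis and Lemma 1(a), entropic mirror descent over $\mathcal X$ with importance weighting has expected regret $\mathcal O(\sqrt{\alpha T\ln K})$ for every $m$. Theorem 6 shows that $T$ cannot be replaced by $L^*$ in this bound. It also shows that any proof of Theorem 3 must use the fact that the graph is fixed.

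We leave open the optimal dependence on $m$ for a fixed *directed* graph, and the optimal safety term when the constraints are unknown and the graph changes.

## References

- Allenberg, Auer, Györfi, Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT 2006.
- Allen-Zhu, Bubeck, Li. Make the minority great again: First-order regret bound for contextual bandits. ICML 2018.
- Alon, Cesa-Bianchi, Gentile, Mannor, Mansour, Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput., 2017.
- Auer, Cesa-Bianchi, Gentile. Adaptive and self-confident on-line learning algorithms. JCSS, 2002.
- Bubeck, Devanur, Huang, Niazadeh. Online auctions and multi-scale online learning. EC 2017.
- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- Genalti, Stradi, Castiglioni, Marchesi, Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.
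- Kocák, Neu, Valko, Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS 2014.
- Lee, Luo, Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT 2020 (a).
- Lee, Luo, Wei, Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020 (b).
- Lykouris, Sridharan, Tardos. Small-loss bounds for online learning with partial information. COLT 2018; arXiv:1711.03639.
- Mannor, Shamir. From bandits to experts: On the value of side-observations. NeurIPS 2011.
- Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
- Pacchiano, Ghavamzadeh, Bartlett, Jiang. Stochastic bandits with linear constraints. AISTATS 2021.
- Stradi, Castiglioni, Marchesi, Gatti. Learning adversarial MDPs with stochastic hard constraints. ICML 2025.
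- Zhang, Zhang, Luo, Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
- Zuo, Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Appendix

Appendix A reviews related works. Appendices B, C and D contain the proofs for soft constraints, hard constraints and time-varying graphs.

## A Related Works

**Data-Dependent Regret Bounds.** Lykouris et al. (2018) prove a high-probability bound of $\widetilde{\mathcal O}(\alpha^{1/3}(L^*)^{2/3})$ for time-varying undirected graphs. For a fixed graph with clique partition number $\kappa\ge\alpha$, they obtain $\widetilde{\mathcal O}(\sqrt{\kappa L^*})$. Lee et al. (2020a) extend the latter, in expectation, to strongly observable graphs, and Zhang et al. (2026) replace $\kappa$ by $\alpha$. These two papers allow nodes without self-loops, which we do not treat.

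For contextual bandits, Allen-Zhu et al. (2018) obtain a $\sqrt{L^*}$ bound on the pseudo-regret. Oracle efficiency, which we do not address, is studied in arXiv:2612.44162. The bounds above concern unconstrained problems.

**Constrained Online Learning.** Pacchiano et al. (2021) study per-round constraints in stochastic bandits. Stradi et al. (2025) handle adversarial losses by mixing an optimistic strategy with a safe one. Genalti et al. (2025) add data-dependent guarantees, introduce $Q$, and prove a lower bound for the safety term with three actions. Our regret decomposition is theirs, and Theorem 4 extends their change-of-measure argument.

The identity $\gamma_t\rho=(1-\gamma_t)v_t$ is used as in Zuo and Stradi (2026). They also show how to improve the margin of the given safe strategy, which we do not attempt.

**Other Tools.** Entropy with coordinate-wise rates appears in Bubeck et al. (2017), and tuning by the learner's own loss in Auer et al. (2002). Our logarithmic estimator is related to implicit exploration (Kocák et al., 2014; Neu, 2015). Cancelling deviations with a negative regret term is an idea of Lee et al. (2020b). The new ingredient in Sections 3–5 is the neighborhood raising rule and its analysis.

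Algorithm 3 uses a Prod-type update (Cesa-Bianchi et al., 2007), and its damping is a soft form of freezing (Allenberg et al., 2006; Lykouris et al., 2018). Sampling rules defined through fixed points also occur in Allen-Zhu et al. (2018) and Zhang et al. (2026).

## B Omitted Proofs for Soft Constraints

We write $\mathbb E_t$ for expectation given the past, $x_t$ and $\ell_t$. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

For adapted $\xi_t\in[0,1]$, convexity gives $\mathbb E_te^{-\xi_t}\le e^{-\mathbb E_t\xi_t/2}$ and $\mathbb E_te^{\xi_t}\le e^{2\mathbb E_t\xi_t}$. Hence each of the following holds for all $t$ simultaneously, except with probability $e^{-\Lambda}$:
$$\sum_{s\le t}\mathbb E_s\xi_s\le2\sum_{s\le t}\xi_s+2\Lambda,\qquad\qquad\sum_{s\le t}\xi_s\le2\sum_{s\le t}\mathbb E_s\xi_s+\Lambda.\tag{1}$$

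### B.1 The Graph Inequality

*Proof of Lemma 1.* (a) Give each vertex of positive weight an independent exponential clock of rate $y(a)$. Vertex $a$ rings first within $N(a)$ with probability $y(a)/\bar y(a)$. The vertices that do so form an independent set, so these probabilities sum to at most $\alpha$.

(b) Let $U_s:=\{a:y(a)>0,\ \bar y(a)\le s\}$. For $a\in U_s$, let $\tilde y(a)$ be the weight of the vertices of $U_s$ joined to $a$ in either direction, including $a$. Then
$$\sum_{a\in U_s}y(a)\tilde y(a)\le2\sum_{a\in U_s}y(a)\bar y(a)\le2s\,y(U_s).$$
By Cauchy–Schwarz and (a),
$$y(U_s)^2\le\sum_{a\in U_s}\frac{y(a)}{\tilde y(a)}\cdot\sum_{a\in U_s}y(a)\tilde y(a)\le2\alpha s\,y(U_s).$$
Thus $y(U_s)\le\min\{2\alpha s,|y|\}$, and
$$\sum_a\frac{y(a)}{\sigma+\bar y(a)}=\int_0^\infty\frac{y(U_s)}{(\sigma+s)^2}\,ds\le\int_0^\infty\frac{\min\{2\alpha s,|y|\}}{(\sigma+s)^2}\,ds=2\alpha\ln\Big(1+\frac{|y|}{2\alpha\sigma}\Big).$$

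(c) On $[n]$, draw an arc $j\to k$ whenever $j\le k$ and $a_j\in N(a_k)$. An independent set of indices corresponds to distinct, pairwise non-adjacent vertices, so it has size at most $\alpha$. Apply (b). ∎

### B.2 Cost Estimation

*Proof of Lemma 2.* The successive observed costs of an action are i.i.d. By Hoeffding's inequality and a union bound over sample sizes, $|\widehat g_{t,i}(a)-g_i(a)|\le\beta_t(a)$ for all $t,i,a$, except with probability $2mKTe^{-\Lambda}$. On this event every feasible strategy passes every test defining $\mathcal S_t$. The fallback is therefore never used, and (a) follows.

By (1), except with probability $Ke^{-\Lambda}$, all $t$ and $a$ satisfy
$$1+\sum_{s\le t}\bar x_s(a)\le2+2n_t(a)+2\Lambda\le3(n_t(a)+\Lambda).$$
Moreover, $\beta_t(a)^2\le2\Lambda/(n_t(a)+\Lambda)$. Use Jensen's inequality, and then Lemma 1(c) on the pairs $(t,a)$ in lexicographic order with weights $x_t(a)$:
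$$\sum_t(\beta_t^\top x_t)^2\le6\Lambda\sum_{t,a}\frac{x_t(a)}{1+\sum_{s\le t}\bar x_s(a)}\le12\alpha\Lambda\ln(1+T)\le6\alpha\Lambda^2.$$
The failure probabilities sum to at most $\delta/2$. ∎

### B.3 Properties of the Neighborhood Entropy

*Proof of Lemma 3.* Write $J=J_{F,w}$ and $B(u,v):=u\ln(u/v)-u+v$, with $B(0,0)=0$. Since $\phi'(0^+)=-\infty$, a coordinate that vanishes at $p$ vanishes on all of $\mathcal S$. First-order optimality in the remaining coordinates gives
$$J(q)\ge J(p)+\sum_bw(b)B(q(b),p(b))\qquad\text{for all }q\in\mathcal S.\tag{2}$$

For (b), add $f^\top q$ to both sides of (2) and minimize the right side over $q\ge0$. The minimizer is $q(b)=p(b)e^{-f(b)/w(b)}$, which gives the claimed value.

For (a), the objective after the raise is $J'=J-h\Phi$, where $\Phi(q):=-\sum_{b\in N(a)}\phi(q(b))\ge0$. From $y\ln(1/y)\le y\ln(K/\tau)+\tau/K$ and $\ln(K/\tau)\le\Lambda$, we obtain
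$$h\Phi(q)\le h\big(3\Lambda\bar q(a)+\tau\big)\le\tfrac14(\bar q(a)+\tau).\tag{3}$$

Let $p'$ minimize $J'$, and put $P:=\bar p(a)$ and $P':=\bar p'(a)$. Since $J'(p')\le J'(p)\le J(p)$, inequality (3) gives
$$J(p')-J(p)\le\tfrac14(P'+\tau).$$
On the other hand, (2), $w\ge1$ and the log-sum inequality give
$$J(p')-J(p)\ge B(P',P)\ge(\sqrt{P'}-\sqrt P)^2.$$
If $P'\ge P$, it follows that
$$\sqrt{P'+\tau}-\sqrt{P+\tau}\le\sqrt{P'}-\sqrt P\le\tfrac12\sqrt{P'+\tau}.$$
So $P'+\tau\le4(P+\tau)$, which also holds trivially if $P'<P$. By (3) again,
$$J'(p')=J(p')-h\Phi(p')\ge J(p)-(P+\tau).\qquad∎$$

*Proof of Lemma 4.* A raise at $a$ requires $w(a)<M/\tau\le KT\sqrt{\Lambda+T}$, and it increases $w(a)$ by $h$. Since $w(a)$ starts at $1\ge h$, the total number $n$ of raises satisfies $hn\le K^2T\sqrt{\Lambda+T}$. This is the first claim. As $e^{\Lambda/2}\ge\max\{20KT,\Lambda\}$, it also gives $w(b)\le1+hn\le e^{2\Lambda}$.

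Let the raises occur at actions $b_1,\dots,b_n$. Because $G$ is undirected, just before the $k$-th raise we have
$$w(b_k)=(1-h)+\sum_{j\le k:\,b_j\in N(b_k)}h.$$
Lemma 1(c) with $y_k=h$ and $\sigma=1-h\ge1/2$ yields
$$h(D-1)\le2\alpha\ln(1+hn)\le4\alpha\Lambda.$$
Hence $D\le1+48\alpha\Lambda^2\le49\alpha\Lambda^2$. ∎

### B.4 Regret and Violation of CONE

*Proof of Lemma 5.* Let $D$ and $F$ denote their final values. Define
$$f_t:=(1-\gamma_t)\ell_t,\qquad X_t:=\sum_b\frac{p_t(b)y_t(b)}{1+y_t(b)/w_t(b)}.$$
We always have $\mathbb E_ty_t(b)\le f_t(b)$. If $p_t(b)>0$, admissibility gives $\mathbb E_ty_t(b)=f_t(b)$ and $y_t(b)\le1/\bar p_t(b)$. Together with Lemma 1(a), this shows
$$0\le X_t\le\alpha,\qquad\mathbb E_tX_t\le f_t^\top p_t\le\ell_t^\top x_t.\tag{4}$$

**Following the minimum of $J$.** Initially, the minimum is at least $-\ln K-2\Lambda\ge-3\Lambda$. It changes in three ways.

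- Shrinking the decision space does not decrease it.
- Step 7 increases it by at least $X_t$, by Lemma 3(b) and the definition of $\widehat f_t$.
- The $k$-th raise moves the counter from $D_{k-1}$ to $D_k\le2D_{k-1}$. By Lemma 3(a) and the test in Step 3, it decreases the minimum by at most
$$\frac M{w(a)}\le\sqrt{\Lambda+\widehat L_T}\;\frac{D_k-D_{k-1}}{\sqrt{D_{k-1}}}\le3\sqrt{\Lambda+\widehat L_T}\,\big(\sqrt{D_k}-\sqrt{D_{k-1}}\big).$$

For $u\in\mathcal S_T$, the final minimum is at most $J_{F,w_T}(u)\le(F-2\Lambda w_T)^\top u$. Therefore
$$\sum_tX_t\le(F-2\Lambda w_T)^\top u+3\Lambda+3\sqrt{D(\Lambda+\widehat L_T)}.\tag{5}$$

**The comparator's estimates.** Fix $b$ and $W=2^j$ with $0\le j\le\lceil3\Lambda\rceil$. When $w_t(b)\le W$, Bernoulli's inequality gives
$$e^{\widehat f_t(b)/W}=\big(1+y_t(b)/w_t(b)\big)^{w_t(b)/W}\le1+y_t(b)/W.$$
Thus
$$\exp\Big(\frac1W\sum_{s\le t}\mathbb 1\{w_s(b)\le W\}\big(\widehat f_s(b)-f_s(b)\big)\Big)$$
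is a supermartingale. Apply Ville's inequality to all pairs $(b,j)$, of which there are at most $4\Lambda K$. The weights never decrease, and by Lemma 4 some $W$ lies in $[w_T(b),2w_T(b)]$. So, except with probability $4\Lambda Ke^{-\Lambda}$,
$$F(b)-2\Lambda w_T(b)\le\sum_tf_t(b)\qquad\text{for all }b.\tag{6}$$

**The learner's estimates.** For $n\in[KT]$, inequality (4) and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\mathbb E_te^{-X_t/n}\le\exp\Big(-\frac{\mathbb E_tX_t}{n}+\frac{\alpha\,\ell_t^\top x_t}{2n^2}\Big).$$
Except with probability $KTe^{-\Lambda}$, we get $\sum_t(\mathbb E_tX_t-X_t)\le\alpha L_T/(2n)+n\Lambda$ for all such $n$. Choosing $n=\max\{1,\lceil\sqrt{\alpha L_T/\Lambda}\rceil\}$ gives
$$\sum_t(\mathbb E_tX_t-X_t)\le\tfrac32\sqrt{\alpha\Lambda L_T}+\Lambda.\tag{7}$$

**The bias.** If $p_t(b)>0$, the exit condition of Step 3 gives
$$\frac{y_t(b)}{w_t(b)}\le\frac1{M_t}\Big(1+\frac\tau{\bar p_t(b)}\Big).$$
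Using $1/(1+z)\ge1-z$ and Lemma 1(a), we obtain
$$f_t^\top p_t-\mathbb E_tX_t\le\frac{\ell_t^\top x_t+\tau\alpha}{M_t}.$$
Apply (1) to $\xi_t=\ell_t(a_t)$. Except with probability $2e^{-\Lambda}$, we have $L_t\le3(\Lambda+\widehat L_{t-1})$ for all $t$, and $\widehat L_T\le2L_T+\Lambda$. Then $1/M_t\le\sqrt D\min\{1,\sqrt{3/L_t}\}$. Since $\sum_{t:L_t>0}\ell_t^\top x_t/\sqrt{L_t}\le2\sqrt{L_T}$ and $\tau\alpha T\le1$,
$$\sum_t(f_t^\top p_t-\mathbb E_tX_t)\le\sqrt D\,\big(2\sqrt{3L_T}+1\big).\tag{8}$$

**Final result.** The failure probabilities sum to at most $7\Lambda KTe^{-\Lambda}\le7KTe^{-\Lambda/2}\le\delta/2$. Combining (5)–(8),
$$\sum_tf_t^\top(p_t-u)\le\sqrt D\Big((2\sqrt3+3\sqrt2)\sqrt{L_T}+3\sqrt{2\Lambda}+1\Big)+\tfrac32\sqrt{\alpha\Lambda L_T}+4\Lambda.$$
Substituting $\sqrt D\le7\Lambda\sqrt\alpha$ and using $\Lambda\ge7$ completes the proof. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 5, so that $x^*\in\mathcal S_T$. We may assume $R_T\ge0$. Since $L_T=L^*+R_T$, the AM–GM inequality gives
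$$55\Lambda\sqrt{\alpha L_T}+13\alpha\Lambda^2\le55\Lambda\sqrt{\alpha L^*}+\tfrac12R_T+1550\,\alpha\Lambda^2.\tag{9}$$
By Lemma 5 with $\gamma_t=0$, the left side is at least $R_T$. Rearranging gives the regret bound. Finally, Lemma 2 and Cauchy–Schwarz give
$$V_T\le2\sum_t\beta_t^\top x_t\le2\sqrt{6\alpha\Lambda^2T}\le5\Lambda\sqrt{\alpha T}.\qquad∎$$

## C Omitted Proofs for Hard Constraints

### C.1 Safety and Regret of SONE

*Proof of Theorem 2.* Lemma 2(a) gives $g_i^\top p_t\le c_i+v_t$. Since $(1-\gamma_t)v_t=\gamma_t\rho$,
$$g_i^\top x_t\le(1-\gamma_t)(c_i+v_t)+\gamma_t(c_i-\rho)=c_i.\qquad∎$$

*Proof of Lemma 6.* Lemma 2(a) also gives $v_t\le2\beta_t^\top p_t$. Hence
$$\gamma_t\rho=(1-\gamma_t)v_t\le2(1-\gamma_t)\beta_t^\top p_t\le2\beta_t^\top x_t.$$
By Lemma 2(b), $\sum_t\gamma_t^2\le24\alpha\Lambda^2/\rho^2$. The claim follows from Cauchy–Schwarz. ∎

*Proof of Theorem 3.* The events of Lemmas 2 and 5 hold together with probability at least $1-\delta$. Safety then follows from Theorem 2. Next, write
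$$R_T=\sum_t(1-\gamma_t)\ell_t^\top(p_t-x^*)+\sum_t\gamma_t\ell_t^\top(x^\diamond-x^*).$$
Assume $R_T\ge0$. Bound the first sum by Lemma 5 and (9), and the second by Lemma 6. Subtracting $R_T/2$ and doubling gives the result. ∎

### C.2 The Lower Bound

*Proof of Theorem 4.* Put $k:=\alpha-1$ and $\varepsilon:=\frac1{10}\sqrt{k/T}$. The condition on $T$ gives $\varepsilon\le\rho/k$. Label a maximum independent set $0,1,\dots,k$, and call all other actions *outside*. Let $x^\diamond$ play action $0$, and let the threshold be $1/2$. The base instance $\mathbb P_0$ has deterministic losses and independent costs, as follows.

| Action | Loss | Cost |
|---|---|---|
| $0$ | $\Delta$ | $1/2-\rho$ |
| $1,\dots,k$ | $0$ | Bernoulli$(1/2+\varepsilon)$ |
| outside | $1$ | $1$ |

Instance $\mathbb P_j$, for $j\in[k]$, changes the cost of action $j$ to Bernoulli$(1/2)$. There, $x^*$ plays $j$, so $L^*=0$ and $Q=\Delta^2T$.

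Under $\mathbb P_0$, every feasible $x$ has $x(0)\ge\varepsilon/(\rho+\varepsilon)\ge\varepsilon/(2\rho)$. Let $T_{\rm out}$ count the plays of outside actions, and define
$$A:=\{T_{\rm out}\ge T/k\}\cup\{x_t(0)\ge\varepsilon/(2\rho)\text{ for all }t\}.$$
Safety implies $\mathbb P_0(A)\ge3/4$.

Choose $j\in[k]$ that is played at most $T/k$ times in expectation under $\mathbb P_0$. Stop the interaction once outside actions have been played $\lceil T/k\rceil$ times, or at time $T$. The stopped history determines whether $A$ occurs.

Only $j$ and outside actions can reveal $j$. So the stopped history contains at most $3T/k$ observations of $j$ in expectation under $\mathbb P_0$. Each contributes $\mathrm{kl}(\frac12+\varepsilon,\frac12)\le4\varepsilon^2$ to the KL divergence. By the chain rule and Pinsker's inequality,
$$\mathbb P_j(A)\ge\tfrac34-\sqrt{6\varepsilon^2T/k}\ge\tfrac12.$$
Consequently,
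$$\mathbb E_j[R_T]=\mathbb E_j\Big[\Delta\sum_tx_t(0)+T_{\rm out}\Big]\ge\frac12\min\Big\{\frac{\Delta T\varepsilon}{2\rho},\frac Tk\Big\}=\frac{\Delta\sqrt{kT}}{40\rho}.$$
Since $k\ge\alpha/2$, this is at least $\sqrt{\alpha Q}/(60\rho)$. ∎

## D Omitted Proofs for Time-Varying Graphs

### D.1 Regret of Damped Weights

*Proof of Theorem 5.* Here $\mathbb E_t$ also conditions on $G_t$. By Lemma 1(a) or (b), every $\nu$ with $|\nu|\le2$ satisfies
$$\sum_\pi\nu(\pi)C(\pi,\nu)=\sum_a\frac{x^\nu(a)}{\bar x^\nu(a)+1/T}\le d.\tag{10}$$

**The iteration.** The map $\nu_k\mapsto\nu_{k+1}$ preserves the coordinatewise order, and $\nu_1\le\nu_0$. Hence the sequence decreases. Since $|\nu_0|=1+\eta d\le2$, inequality (10) gives
$$|\nu_{k+1}|=|\nu_0|-\eta\sum_\pi\nu_{k+1}(\pi)C(\pi,\nu_k)\ge|\nu_0|-\eta d=1.$$
The mass falls by at most $1$ in total, so Step 2 stops at some $k<T$. This gives the running time. Also, $x_t$ is a convex combination of vertices of $\mathcal X$, so it is feasible.

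**One round.** Let $\mu(\pi)$ be the multiplier in Step 3. We have $0\le y(\pi)\le C(\pi,\nu)$, so $\mu(\pi)>0$ and
$$\frac1{\mu(\pi)}=1+\frac{\eta y(\pi)}{1+\eta C(\pi,\nu)-\eta y(\pi)}\le1+\eta y(\pi).$$
Since $x_t\le x^\nu$, we have $\mathbb E_ty(\pi)\le\ell_t^\top\pi\le1$. Hence
$$\mathbb E_t[1/\mu(\pi)]\le e^{\eta\ell_t^\top\pi}.\tag{11}$$

Next, the definition of $\nu_{k+1}$ gives the identity
$$\sum_\pi q(\pi)\mu(\pi)=1-\frac\eta{1+\eta d}\sum_\pi\nu_{k+1}(\pi)y(\pi).$$
By the stopping rule, replacing $\nu_{k+1}$ with $\nu$ changes the conditional expectation of the last sum by at most $1/T$. Moreover, by (10),
$$\mathbb E_t\sum_\pi\nu(\pi)y(\pi)=\sum_ax_t(a)\ell_t(a)\frac{\bar x^\nu(a)}{\bar x^\nu(a)+1/T}\ge\ell_t^\top x_t-\frac dT.$$
Therefore
$$\mathbb E_t\sum_\pi q(\pi)\mu(\pi)\le\exp\Big(-\frac\eta{1+\eta d}\Big(\ell_t^\top x_t-\frac{d+1}T\Big)\Big).\tag{12}$$

**One epoch.** Inequalities (11) and (12) define $|\Pi|+1$ supermartingales in each of at most $T$ epochs. By Ville's inequality, with probability at least $1-\delta$, none of them exceeds $e^\Gamma$.

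Consider any initial segment of an epoch. Let $L$ and $L(\pi)$ be the losses of the learner and of $\pi$ on it, and let $Z$ be evaluated at its end. Then
$$L\le\Big(\frac1\eta+d\Big)(Z+\Gamma)+d+1,\qquad Z\le\ln\frac{|\Pi|}{\omega(\pi)}\le\eta L(\pi)+2\Gamma.\tag{13}$$
Before the last round of epoch $j$, we have $Z\le2^{j+2}\Gamma$. Charging $1$ for that round, the regret against any $\pi$ in the epoch is at most
$$\frac{3\Gamma}\eta+d(2^{j+2}+1)\Gamma+d+2\le11\cdot2^jd\,\Gamma.$$

**Final result.** We may take $x^*\in\Pi$. If $J$ is the last epoch, then $R_T\le22\cdot2^Jd\,\Gamma$. This suffices if $J=0$. Otherwise epoch $J-1$ ended with $Z>2^{J+1}\Gamma$, and (13) gives
$$L^*\ge(2^{J+1}-2)\Gamma\cdot2^{J-1}d\ge4^Jd\,\Gamma/2.$$
Hence $R_T\le22\sqrt{2d\,\Gamma L^*}\le32\sqrt{d\,\Gamma L^*}$. ∎

### D.2 The Lower Bound

*Proof of Theorem 6.* Put $k:=\alpha-1\ge2$, $u:=L/m$ and $\varepsilon:=\frac16\sqrt{k/u}\le\frac16$.

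**The instance.** There is an action $0$, and there are $m$ groups of $k$ actions each. Constraint $i$ requires probability at least $1/(2m)$ on group $i$. Formally, its cost is $0$ on the group and $1$ elsewhere, and its threshold is $1-1/(2m)$. Giving each group probability $1/m$ is strictly feasible.

There are $m$ phases of $2L$ rounds, followed by zero losses. In phase $i$, the actions of group $i$ are isolated and all other actions form a clique. The independence number is therefore $k+1=\alpha$. Actions outside group $i$ have zero loss. Inside it, losses are independent Bernoulli$(1/2)$, except for one action $j_i$ with mean $1/2-\varepsilon$. The $j_i$ are independent and uniform in their groups.

The comparator puts probability $1/(2m)$ on each $j_i$ and the rest on action $0$. It is feasible and always has total loss at most $L$, so $L^*\le L$. Its expected loss in each phase is $u(1/2-\varepsilon)$.

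**One phase.** Fix phase $i$ and condition on the earlier phases. Feasibility forces the learner to place total probability at least $u$ on group $i$ during the phase. Let $\sigma$ be the round at which this total first reaches $u$.

For $j$ in the group, let $Y_j$ be the total probability placed on $j$ up to round $\sigma$. The contribution of round $\sigma$ is scaled down so that $\sum_jY_j=u$. The $Y_j$ are determined before the feedback of round $\sigma$.

Let $\mathbb E_j$ refer to $j_i=j$, and $\mathbb E_0$ to the case where all means in the group are $1/2$. Before $\sigma$, action $j$ is observed at most $\mathbb E_0Y_j$ times in expectation under $\mathbb E_0$. Since $\mathrm{kl}(\frac12,\frac12-\varepsilon)\le4\varepsilon^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_jY_j\le\mathbb E_0Y_j+u\varepsilon\sqrt{2\,\mathbb E_0Y_j}.$$
Averaging over $j$ and using Jensen's inequality,
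$$\frac1k\sum_j\mathbb E_jY_j\le\frac uk+u\varepsilon\sqrt{\frac{2u}k}\le\frac{3u}4.$$

**Final result.** Losses are nonnegative, so the learner's expected loss in the phase is at least $u/2-3\varepsilon u/4$. This exceeds the comparator's by $\varepsilon u/4=\sqrt{ku}/24$. Summing over the $m$ phases gives expected regret at least $\sqrt{mkL}/24$. The losses are generated independently of the learner, so some fixed sequence attains this value. ∎
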